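\documentclass[twocolumn,notitlepage,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Short Convergence Proof for Variational Bayes\\ with Natural Gradient and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational Bayes (VB) is often trained by momentum steps along an inexact natural gradient. Lopatnikova and Tran gave a convergence theorem for this method, which underlies their quantum algorithm for VB. We give a short proof of the theorem by bounding one number, the lower limit of the descent rate, from both sides. The proof uses no auxiliary lemma, Taylor remainder, shifted iterate or supermartingale theorem. It covers both the stated algorithm and the different recursion treated in the original proof, and it dispenses with square-summable learning rates and with the uniform bound on the errors. Two regularity conditions used tacitly in the original proof are made explicit, and an example shows that neither can be omitted.
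\end{abstract}

\maketitle

\section{Introduction}

This paper shows that the convergence of natural gradient VB with momentum follows from the fundamental theorem of calculus and a scalar recursion. Our subject is Theorem~1 of Lopatnikova and Tran \cite{LT}. They estimate the natural gradient \cite{Amari} by a linear regression, which a quantum computer can help to solve. The estimate is biased, and their theorem says that the bias is harmless when the errors, weighted by the learning rates, are summable in mean.

Convergence proofs for momentum methods usually expand the objective to second order and then control the sum of the remainders and of the terms caused by momentum. For this theorem, neither sum is needed. We follow the rate at which the error-free part of the momentum lowers the objective. The lower limit of this rate is at most zero, because the objective is bounded below. The rate also inherits the momentum recursion, which makes its lower limit at least a positive multiple of that of the mean squared gradient. These two inequalities prove the theorem.

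We first write the two recursions of Ref.~\cite{LT} in a common form (Section~\ref{sec:vb}) and state the theorem for that form (Section~\ref{sec:conv}). We then compare the argument with earlier ones (Section~\ref{sec:compare}) and show that the regularity conditions implicit in Ref.~\cite{LT} have to be read as part of the statement (Section~\ref{sec:example}). The Appendix contains the whole proof.

\section{A Descent-Rate Approach to the Convergence of Variational Bayes}

This section fixes the notation, states the result and identifies the steps that the new proof removes.

\subsection{Natural Gradient with Momentum}
\label{sec:vb}

VB fits a density $q_\lambda(\theta)$, $\lambda\in\mathbb R^N$, to a posterior $p(\theta|y)$ by maximizing the evidence lower bound $\mathcal L(\lambda)$. We minimize its negative, which Ref.~\cite{LT} calls $\tilde{\mathcal L}$:
\[
f(\lambda)=\mathrm{KL}\big(q_\lambda\,\|\,p(\cdot|y)\big)-\log p(y).
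\]
The divergence is nonnegative, so $\inf f>-\infty$. With $I_F(\lambda)$ the Fisher information matrix of $q_\lambda$, the natural gradient of $f$ at the iterate $\lambda_t$ is
\[
v_t=I_F^{-1}(\lambda_t)\nabla f(\lambda_t).
\]
The algorithm uses an estimate $v_t+\epsilon_t$ in its place.

Fix a momentum weight $\omega\in(0,1)$ and deterministic learning rates $\alpha_t\in(0,1]$. We study the recursion
\begin{equation}\label{eq:rec}
\begin{aligned}
\lambda_{t+1}&=\lambda_t-\alpha_t m_t, && t\ge0,\\
m_t&=\omega_t m_{t-1}+(1-\omega)(v_t+\epsilon_t), && t\ge1,
\end{aligned}
\end{equation}
where $\lambda_0$ is fixed, $\E\|m_0\|<\infty$, and the $\omega_t$ are any deterministic numbers in $[0,\omega]$. Ref.~\cite{LT} denotes the momentum by $Y_t$ and contains two cases of \eqref{eq:rec}:
\begin{itemize}
\item[(i)] Its Algorithm~1 has $\omega_t=\omega$ and $m_t=-Y_{t+1}$.
\item[(ii)] The rewritten recursion used in its proof has $\omega_t=\omega\alpha_{t-1}$ and $m_t=Y_t/\alpha_t$.
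\end{itemize}
The two are presented there as equivalent, but the weight on the past vanishes in (ii) and stays constant in (i). We treat both at once.

\subsection{Convergence with an Inexact Natural Gradient}
\label{sec:conv}

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product.

\begin{theorem}\label{thm}
Let $\alpha_t\downarrow0$ and $\sum_t\alpha_t=\infty$, and let $\lambda_t$ follow \eqref{eq:rec}. Suppose that $f$ is differentiable on a neighborhood $\N$ of $\lambda_0$ and that:
\begin{itemize}
\item[(A0)] The steps $[\lambda_t,\lambda_{t+1}]$ lie in $\N$ almost surely, and $\nabla f$ is uniformly continuous on $\N$.
\item[(A1)] $\|\nabla f\|\le b_1<\infty$ on $\N$.
\item[(A2)] On $\N$, the eigenvalues of $I_F$ lie in an interval $[b_2,b_3]\subset(0,\infty)$.
\item[(A3)] $\sum_t\alpha_t\E\|\epsilon_t\|<\infty$.
\end{itemize}
Then $\liminf_t\E\|\nabla f(\lambda_t)\|^2=0$. In particular,
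\begin{equation}\label{eq:res1}
\lim_{n\to\infty}\ \min_{1\le t\le n}\E\|\nabla f(\lambda_t)\|=0.
\end{equation}
Suppose also that $f$ attains its minimum over $\N$ at $\lambda^*$ and that, for some $L>0$ and all $\lambda,\eta\in\N$,
\begin{equation}\label{eq:sc}
f(\lambda)\ge f(\eta)+\langle\nabla f(\eta),\lambda-\eta\rangle+\tfrac L2\|\lambda-\eta\|^2.
\end{equation}
Then
\begin{equation}\label{eq:res2}
\lim_{n\to\infty}\ \min_{1\le t\le n}\E\|\lambda_t-\lambda^*\|=0.
\end{equation}
\end{theorem}

Equations \eqref{eq:res1} and \eqref{eq:res2} are the two conclusions of Theorem~1 in Ref.~\cite{LT}. That theorem also assumes $\sum_t\alpha_t^2<\infty$, of which we keep only the consequence $\alpha_t\to0$, and $\sup_t\E\|\epsilon_t\|<\infty$, which we drop.

Condition (A0) is not printed in the original statement, but the original proof relies on it. That proof applies (A1) and (A2) at every iterate, so it takes the path to stay in $\N$. It also expands $f$ along every step with a uniformly quadratic remainder. The standard hypothesis for such an expansion is a Lipschitz gradient, which is stronger than uniform continuity. Section~\ref{sec:example} shows that the statement is false if either half of (A0) is deleted.

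Gradient clipping can be counted as part of $\epsilon_t$. The theorem also holds if (A3) refers to the estimate before clipping. Indeed, clipping is the projection $\Pi$ onto a ball of radius $c>0$ about the origin, so $\|\Pi(v_t+\epsilon_t)-\Pi v_t\|\le\|\epsilon_t\|$. The proof uses $v_t$ only through the inequalities \eqref{eq:v} below, and $\Pi v_t$ satisfies them once $b_3$ is multiplied by $\max\{1,b_1/(cb_2)\}$.

\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

The proof in Ref.~\cite{LT} is the only earlier proof of this theorem that we know. It begins with a lemma, $\E\|Y_t\|=O(\alpha_t)$, proved by induction with a tuned constant. It then treats the momentum term and the Taylor remainder as $O(\alpha_t^2)$ and compares two series. The estimate of the momentum term is specific to case (ii); in case (i) it gives only $O(\alpha_t)$, which is not summable. The estimate of the remainder calls for a bound on $\E\|Y_t\|^2$, whereas the assumptions allow errors of infinite variance. Completing that proof therefore takes two further arguments. Ours needs neither of them, nor the lemma (Table~\ref{tab}).

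\begin{table}[t]
\caption{Ingredients of the original proof and of the proof in the Appendix.\label{tab}}
\begin{tabular}{lcc}
\hline
 & Ref.~\cite{LT} & Here\\
\hline\hline
Lemma $\E\|Y_t\|=O(\alpha_t)$ & used & not used\\
Second-order expansion & used & not used\\
Second moments of steps & used & not used\\
$\sum_t\alpha_t^2<\infty$ & used & not used\\
$\sup_t\E\|\epsilon_t\|<\infty$ & used & not used\\
Recursions covered & (ii) & (i), (ii)\\
\hline
\end{tabular}
\end{table}

The optimization literature offers three main ways to handle a momentum weight that does not vanish. The first passes to a shifted iterate that moves approximately like plain stochastic gradient descent, and applies a supermartingale theorem to a Lyapunov function \cite{LiuYuan,TV,Vid}. The second unrolls the momentum and estimates the drift of the gradient at every lag \cite{Defossez}; Tan \cite{Tan} carries this out for a normalized natural gradient. The third, due to Alacaoglu \emph{et al.}~\cite{Alacaoglu}, pairs the momentum recursion with a slowly varying vector and sums the resulting identity.

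For nonconvex objectives, all three use a quadratic remainder and must control the accumulated effect of momentum. Our recursion \eqref{eq:d} is a pairing of the third kind, with two changes. We pair with the average gradient along the step, so there is no remainder. We also take a lower limit in the recursion instead of summing it, so the drift of the gradient only has to tend to zero and is never estimated. The cost is that we obtain no rate of convergence. The cited works do obtain rates, in their own settings, but the theorem of Ref.~\cite{LT} asserts none.

\section{An Example: The Need for Condition (A0)}
\label{sec:example}

This section constructs one smooth VB problem showing that both halves of (A0) are needed, even under all the printed assumptions of Ref.~\cite{LT}. It plays no part in the proof of Theorem~\ref{thm}.

For $\lambda\in\mathbb R$, put $z=2\pi e^\lambda$ and $F(\lambda)=4-z^{-1}\sin z$. Then
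\begin{align*}
F'(\lambda)&=z^{-1}\sin z-\cos z,\\
F''(\lambda)&=(z-z^{-1})\sin z+\cos z.
\end{align*}
Since $F\ge3$ and $|F'|\le2$, the function $\rho=\sqrt{2F}$ satisfies $|\rho'|\le2/\sqrt6<1$. Choose $\varphi$ with $\varphi'=\sqrt{1-(\rho')^2}/\rho$, so that the plane curve $\mu=\rho\,(\cos\varphi,\sin\varphi)$ has unit speed. Let the posterior be $N(0,I)$ on $\mathbb R^2$ and let $q_\lambda=N(\mu(\lambda),I)$. Then $I_F=\|\mu'\|^2=1$, and $f$ equals $\|\mu\|^2/2=F$ up to an additive constant. Thus (A1) and (A2) hold on all of $\mathbb R$.

Observe that $F'(\log(t+1))=-1$ for every integer $t\ge0$. Start at $\lambda_0=0$ and write $s_t=\log\frac{t+2}{t+1}$.
\begin{itemize}
\item In case (i), take $\alpha_t=s_t$, $\epsilon_t=0$ and $m_0=-1$.
\item In case (ii), take $\omega=\frac14$, $\alpha_t=\frac43s_t$, $m_0=-\frac34$ and $\epsilon_t=\omega_t$ for $t\ge1$.
\end{itemize}
In both cases $1\ge\alpha_t\downarrow0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, and the errors are bounded and satisfy (A3). Induction in \eqref{eq:rec} gives $m_t=m_0$ and $\lambda_t=\log(t+1)$. Hence $|f'(\lambda_t)|=1$ for all $t$, and \eqref{eq:res1} fails.

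If we take $\N=\mathbb R$, the only missing hypothesis is uniform continuity. If we take for $\N$ an open interval slightly larger than $J=[0,\log\frac54]$, the only missing hypothesis is that the steps stay in $\N$. On $J$ we have $F''\ge1$ and $F'$ changes sign, so $f$ is strongly convex on this second $\N$, with $\lambda^*\in J$. As $\lambda_t\ge\log2$ for $t\ge1$, conclusion \eqref{eq:res2} then fails too.

\section{Conclusion}

We have derived the convergence theorem of Lopatnikova and Tran from two inequalities for the lower limit of the descent rate. The argument works with first moments, a uniformly continuous gradient, and any nonincreasing learning rates that tend to zero and have a divergent sum.

Several ingredients come from earlier work. Playing a divergent sum of learning rates against a lower bound on the objective is classical for gradient methods with errors; see, e.g., Refs.~\cite{MS,BT}. The pairing of the momentum recursion with a slowly varying vector follows Lemma~1 of Ref.~\cite{Alacaoglu}, the closest precedent for our method. That momentum adjusts on a faster time scale than the iterate is a familiar viewpoint \cite{LCZZ}. The short passage from \eqref{eq:res1} to \eqref{eq:res2} is the standard one, also used in Ref.~\cite{LT}. Our contribution is to combine the error-free momentum, the average gradient and the lower limit, so that the only error series to be summed is the one that (A3) controls directly.

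\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm}]
Since $\lambda_t\in\N$, (A1) and (A2) give
\begin{equation}\label{eq:v}
\|v_t\|\le\frac{b_1}{b_2},\qquad
\langle\nabla f(\lambda_t),v_t\rangle\ge\frac{\|\nabla f(\lambda_t)\|^2}{b_3}.
\end{equation}
Let $x_t$ be the momentum with the errors left out,
\begin{equation}\label{eq:x}
x_0=0,\qquad x_t=\omega_tx_{t-1}+(1-\omega)v_t,
\end{equation}
so that $\|x_t\|\le b_1/b_2$. Put $r_t=\alpha_t\|m_t-x_t\|$. Subtracting \eqref{eq:x} from \eqref{eq:rec} and using $\alpha_t\le\alpha_{t-1}$ gives $r_t\le\omega r_{t-1}+\alpha_t\|\epsilon_t\|$. By (A3), therefore,
\[
R:=\sum_{t\ge0}r_t\le\frac{r_0+\sum_{t\ge1}\alpha_t\|\epsilon_t\|}{1-\omega}
\]
has finite mean. In particular, almost surely, $\|\lambda_{t+1}-\lambda_t\|\le\alpha_t\|x_t\|+r_t\to0$.

Define the average gradient along a step and the descent rate by
\[
u_t=\int_0^1\nabla f(\lambda_t-s\alpha_tm_t)\,ds,\qquad d_t=\E\langle u_t,x_t\rangle.
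\]
As $\|u_t\|\le b_1$, the number $d=\liminf_td_t$ is finite.

\emph{Upper bound on $d$.} By the fundamental theorem of calculus,
\[
f(\lambda_t)-f(\lambda_{t+1})=\alpha_t\langle u_t,m_t\rangle\ge\alpha_t\langle u_t,x_t\rangle-b_1r_t.
\]
Hence $\sum_{t\le n}\alpha_td_t\le f(\lambda_0)-\inf f+b_1\E R$ for every $n$. Since $\sum_t\alpha_t=\infty$, this forces $d\le0$.

\emph{Lower bound on $d$.} Both $u_{t-1}$ and $u_t$ are averages of $\nabla f$ over segments that have $\lambda_t$ as an endpoint and whose lengths tend to zero. By uniform continuity, both equal $\nabla f(\lambda_t)+o(1)$ almost surely. Take the inner product of \eqref{eq:x} with $u_t$. All the vectors involved are bounded by constants, so bounded convergence yields
\begin{equation}\label{eq:d}
d_t=\omega_td_{t-1}+(1-\omega)\E\langle\nabla f(\lambda_t),v_t\rangle+o(1).
\end{equation}
Because $d\le0$ and $0\le\omega_t\le\omega$, we have $\liminf_t\omega_td_{t-1}\ge\omega d$. Taking lower limits in \eqref{eq:d} and using \eqref{eq:v}, we find
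\[
d\ge\omega d+\frac{1-\omega}{b_3}\liminf_t\E\|\nabla f(\lambda_t)\|^2.
\]
Thus $\liminf_t\E\|\nabla f(\lambda_t)\|^2\le b_3d\le0$, and Jensen's inequality gives \eqref{eq:res1}.

Finally, put $\lambda=\lambda^*$ and $\eta=\lambda_t$ in \eqref{eq:sc}. Since $f(\lambda^*)\le f(\lambda_t)$, we get $\frac L2\|\lambda_t-\lambda^*\|^2\le\langle\nabla f(\lambda_t),\lambda_t-\lambda^*\rangle$. Hence $\|\lambda_t-\lambda^*\|\le\frac2L\|\nabla f(\lambda_t)\|$, and \eqref{eq:res2} follows from \eqref{eq:res1}.
\end{proof}

\end{document}
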